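# SHARP SINGULAR VALUE ESTIMATES FOR THE GMRES METHOD WITH PRE-ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ steps of GMRES for a nonsingular system $(I-T)x=b$, started after $m$ successive approximations $y_{l+1}=Ty_l+b$, in exact arithmetic. We prove that the Euclidean norm of the residual of $y_0$ is multiplied by at most $\Gamma_k\,s_{k+1}(T^m)$. Here $s_{k+1}$ is the $(k+1)$-st singular value, and $\Gamma_k$ is an explicit constant not exceeding $(1+\kappa)^k$, where $\kappa$ is the condition number of $I-T$. Nothing is assumed about the Jordan form of $T$, gaps in its spectrum or the size of $m$. The constant is the best possible for all $m\ge1$ and $k\ge1$. When $T$ is restricted to the Krylov space of the initial residual, the estimate also has the exact order in $m$. With the constant $(1+\kappa)^k$, one residual polynomial serves all starting vectors.

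*Keywords:* GMRES, pre-iterations, singular values, nonnormal matrices, reduced rank extrapolation, ideal GMRES

*MSC 2020:* 65F10, 65B05, 15A18

## 1. INTRODUCTION

The GMRES method [S-S 86] is a standard tool for large nonsymmetric linear systems. Its steps become more expensive as their number grows, whereas a step of the iteration $y_{l+1}=Ty_l+b$ for the system $(I-T)x=b$ has a fixed cost. It is therefore natural to perform $m$ of these cheap steps first, and only then $k$ steps of GMRES. We denote the result by $x_k(m)$, its residual by $r_k(m)$ and the solution by $x^*$.

Zítko analysed this procedure by means of the Jordan form of $T$. Let the blocks have eigenvalues $\lambda_1,\lambda_2,\dots$ and sizes $i_1,i_2,\dots$, arranged by decreasing modulus and, for equal moduli, by decreasing size. For $k=i_1+\dots+i_\tau$, and under nondegeneracy assumptions, Theorem 4.1 of [Zi 98] states that

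$$\|x_k(m)-x^*\|\le L(m)\,m^{i_{\tau+1}-1}|\lambda_{\tau+1}|^m\,\bigl(u_k(m)+w_k(m)\bigr).\tag{1.1}$$

Here $L(m)$ is at most the condition number $\kappa$ of $A=I-T$, the sequence $u_k(m)$ is bounded, and $w_k(m)\to0$ as $m\to\infty$. Both sequences depend on the expansion of the initial error in a Jordan basis.

For linear iterations, GMRES is equivalent to reduced rank extrapolation [Si 88]. The asymptotic theory of that method is due to Sidi [Si 86] for diagonalizable matrices and to Sidi and Bridger [Si-Br 88] for defective ones. These papers also treat the limit of the extrapolation coefficients, the second subject of [Zi 98]. Sidi [Si 94] obtained rates for the remaining values of $k$, which do not correspond to a gap between moduli of eigenvalues. All these results describe the limit $m\to\infty$ for a fixed matrix and a fixed starting vector.

Estimates valid for each $m$ were given by Sidi and Shapira [Si-Sh 98] for diagonalizable matrices with spectrum in a prescribed set. Bounds of this type involve the conditioning of the eigenvectors; see [Em 22] for a discussion. For GMRES without pre-iterations there are estimates free of this factor [Mo 97], [H-N 00], [Bl 21]. The closest to ours is Moret's inequality

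$$\|r_k\|\le\|r_0\|\prod_{j=1}^k s_j(T)\,s_j(A^{-1}),\tag{1.2}$$

where $s_1\ge s_2\ge\dots$ denote singular values. Applied after the pre-iterations, it gives a fixed multiple of the residual norm of $y_m$, so it misses the change of rate from $|\lambda_1|$ to $|\lambda_{\tau+1}|$.

Is there an explicit estimate which holds for every $m$ and every matrix, and still shows this change of rate? After the preparations of Section 2, we prove in Section 3 that, whenever $A$ is nonsingular,

$$\|r_k(m)\|\le \prod_{j=1}^k\bigl(1+\|A\|\,s_j(A^{-1})\bigr)\cdot s_{k+1}(T^m)\,\|b-Ay_0\|.\tag{1.3}$$

Thus $k$ steps of GMRES remove the $k$ largest *singular values* of $T^m$. The price depends neither on $m$, nor on the dimension, nor on a Jordan basis. To our knowledge this estimate is new.

In Section 4 we prove its counterpart in the matrix norm, with the constant $(1+\kappa)^k$. In Section 5 we show that the constant in (1.3) cannot be decreased for any $m,k\ge1$. We also show that (1.3) implies the rate (1.1) and that, on the Krylov space of the initial residual, no better rate is possible. Section 6 gives a family of well-conditioned systems of order $m+1$ on which (1.3) gains a factor of order $2^m$ over three of the earlier approaches.

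## 2. AUXILIARY CONSIDERATIONS

Let $T$ be a real or complex $n\times n$ matrix with $1\notin\sigma(T)$, let $A=I-T$, and let $0\le k<n$. We use the Euclidean vector norm and the spectral matrix norm, and all computations are exact. We shall often use the fact that restricting a matrix to a subspace does not increase any of its singular values. Put

$$\kappa_j=\|A\|\,s_j(A^{-1}),\qquad \kappa=\kappa_1,\qquad \Gamma_k=\prod_{j=1}^k(1+\kappa_j)\le(1+\kappa)^k.\tag{2.1}$$

Let $\mathcal P_k$ be the space of complex polynomials of degree at most $k$. For a vector $v$ we write $\mathcal K_k(v)=\operatorname{span}\{v,Av,\dots,A^{k-1}v\}$ and

$$R_k(v)=\min\{\|p(A)v\|:\ p\in\mathcal P_k,\ p(0)=1\}.$$

For real data the minimum is attained by a real polynomial.

**Algorithm 2.1.**

1) Choose $y_0$ and an integer $m\ge0$, and denote $r=b-Ay_0$.
2) Compute $y_{l+1}=Ty_l+b$ for $l=0,\dots,m-1$.
3) Compute $x_k(m)$ by $k$ steps of GMRES started at $y_m$, and denote $r_k(m)=b-Ax_k(m)$.

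Since $b-Ay_m=T^mr$, we have

$$\|r_k(m)\|=R_k(T^mr).\tag{2.2}$$

If $\dim\mathcal K_{k+1}(v)\le k$, then the minimal polynomial of $v$ has degree at most $k$ and does not vanish at zero, so $R_k(v)=0$. All our upper estimates are trivial in that case. For the rest of this section we therefore make the following assumption.

**Assumption 1.** The vector $v$ satisfies $\dim\mathcal K_{k+1}(v)=k+1$.

Choose $\varphi_0,\dots,\varphi_k\in\mathcal P_k$ so that the vectors $\varphi_i(A)v$ are orthonormal, and put $\Phi=(\varphi_0,\dots,\varphi_k)^T$. For $p=\sum c_i\varphi_i$ we have $\|p(A)v\|=\|c\|$ and $p(0)=c^T\Phi(0)$. The Cauchy–Schwarz inequality gives the familiar kernel polynomial formula (cf. [Fr 92])

$$R_k(v)=1/\|\Phi(0)\|.\tag{2.3}$$

We normalize $\Phi$ by setting

$$\Psi(z)=(\psi_0(z),\dots,\psi_k(z))^T=R_k(v)\,\Phi(z)=\sum_{l=0}^k\Psi_lz^l .$$

Further, define $\gamma_k(z)$ and $\eta_0,\dots,\eta_k$ by

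$$\gamma_k(z)=\prod_{j=1}^k s_j(I-zA^{-1}),\qquad \sum_{l=0}^k\eta_lt^l=\prod_{j=1}^k\bigl(1+t\,s_j(A^{-1})\bigr).$$

The first lemma bounds $\Psi$ independently of $v$. Like Moret's proof of (1.2), it rests on estimating a determinant by singular values.

**Lemma 2.1.** *Under Assumption 1, $\|\Psi(z)\|\le\gamma_k(z)$ for all $z\in\mathbb C$, and $\|\Psi_l\|\le\eta_l$ for $l=0,\dots,k$.*

*Proof.* The case $k=0$ follows from (2.3), so let $k\ge1$. Let $u_1,\dots,u_k$ be orthonormal right singular vectors of the restriction of $A^{-1}$ to $A\mathcal K_k(v)$, in the order of decreasing singular values. Then

$$\|A^{-1}u_j\|\le s_j(A^{-1}).\tag{2.4}$$

Write $A^{-1}u_j=f_j(A)v$. The polynomials $f_1,\dots,f_k$ form a basis of $\mathcal P_{k-1}$.

For $p\in\mathcal P_k$, let $[p]$ be its coordinate vector in the basis $\varphi_0,\dots,\varphi_k$. This is also the coordinate vector of $p(A)v$ in the orthonormal basis $\varphi_i(A)v$. Let $M(z)$ be the $(k+1)\times k$ matrix with columns $[(t-z)f_j(t)]$, where $t$ is the variable of the polynomials. Its $j$-th column represents $u_j-zA^{-1}u_j$. Hence $M(z)$ represents, in orthonormal bases, the restriction of $I-zA^{-1}$ to $A\mathcal K_k(v)$.

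The determinant $D=\det(M(z),[1])$ is a nonzero constant. Indeed, replacing both bases $f_j$ and $\varphi_i$ by monomials multiplies it by a nonzero factor independent of $z$. The new determinant is $\pm1$, because the polynomials $1,\ t-z,\ \dots,\ (t-z)t^{k-1}$ are monic of degrees $0,1,\dots,k$.

Since $t-z$ divides $\varphi_i(t)-\varphi_i(z)$, the vector $[\varphi_i]-\varphi_i(z)[1]$ lies in the range of $M(z)$. Therefore

$$\det(M(z),[\varphi_i])=D\,\varphi_i(z).$$

The vectors $[\varphi_i]$ are the coordinate unit vectors. Thus $D\Phi(z)=\operatorname{cof}M(z)$, where $\operatorname{cof}M$ is the vector of signed $k\times k$ minors of $M$. By the Cauchy–Binet formula,

$$\|\operatorname{cof}M\|=\det(M^*M)^{1/2}=s_1(M)\cdots s_k(M).\tag{2.5}$$

The columns of $M(0)$ are orthonormal, so $|D|\,\|\Phi(0)\|=1$. Consequently $\Psi(z)=\omega\operatorname{cof}M(z)$ with a constant $\omega$ of modulus one, and (2.5) gives the first assertion.

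The map $\operatorname{cof}$ is linear in each column. Hence

$$\Psi_l=\omega(-1)^l\sum_{|J|=l}\operatorname{cof}M_J ,$$

where $J\subset\{1,\dots,k\}$ and the $j$-th column of $M_J$ represents $A^{-1}u_j$ for $j\in J$ and $u_j$ otherwise. By (2.4), (2.5) and Hadamard's inequality, $\|\operatorname{cof}M_J\|\le\prod_{j\in J}s_j(A^{-1})$. Summation over $J$ gives the second assertion. $\square$

The main step is to apply the polynomials belonging to $v$ to the vector from which $v$ was produced.

**Lemma 2.2.** *Let $v=Bw$ satisfy Assumption 1, where $B$ commutes with $A$. Let $B_w$ be the restriction of $B$ to $\mathcal K_{k+1}(w)$. Then $B_w$ has rank $k+1$, and the singular values of the $n\times(k+1)$ matrix*

$$Y=(\psi_0(A)w,\dots,\psi_k(A)w)$$

*are the numbers $R_k(v)/s_j(B_w)$, $j=1,\dots,k+1$.*

*Proof.* By commutativity, $BY=R_k(v)V$, where $V=(\varphi_0(A)v,\dots,\varphi_k(A)v)$ has orthonormal columns. Hence $Y$ has rank $k+1$, and its range is $\mathcal K_{k+1}(w)$. Write $Y=QU$, where $Q$ has orthonormal columns and $U$ is square and nonsingular. Then

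$$BQ=R_k(v)\,VU^{-1}.$$

The singular values of $BQ$ are those of $B_w$, and the singular values of $U$ are those of $Y$. $\square$

## 3. THE ESTIMATES FOR $\|r_k(m)\|$ AND $\|x_k(m)-x^*\|$

For a matrix $B$ put

$$h_k(B)=\Bigl(\sum_{j=1}^{k+1}\frac1{s_j(B)}\Bigr)^{-1},$$

with $h_k(B)=0$ if $s_{k+1}(B)=0$. Clearly $h_k(B)\le s_{k+1}(B)$. We can now prove the main theorem.

**Theorem 3.1.** *Let $A=I-T$ be nonsingular and let $0\le k<n$. For every matrix $B$ commuting with $A$ and every vector $w$,*

$$R_k(Bw)\le h_k(B)\sum_{l=0}^k\eta_l\|A^lw\|\le\Gamma_k\,h_k(B)\,\|w\|.\tag{3.1}$$

*In particular, for every $m\ge0$ and every $y_0$, Algorithm 2.1 satisfies*

$$\|r_k(m)\|\le\Gamma_k\,h_k(T^m)\,\|r\|\le\Gamma_k\,s_{k+1}(T^m)\,\|r\|,\tag{3.2}$$

$$\|x_k(m)-x^*\|\le\kappa\,\Gamma_k\,s_{k+1}(T^m)\,\|y_0-x^*\|.\tag{3.3}$$

*Proof.* We may suppose that $v=Bw$ satisfies Assumption 1. Let $\|\cdot\|_*$ be the nuclear norm, that is, the sum of the singular values. Lemma 2.2 and the inequalities $s_j(B_w)\le s_j(B)$ give

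$$\|Y\|_*=R_k(v)\sum_{j=1}^{k+1}\frac1{s_j(B_w)}\ge\frac{R_k(v)}{h_k(B)}.$$

On the other hand, $Y=\sum_{l=0}^k(A^lw)\Psi_l^T$ is a sum of matrices of rank at most one. By Lemma 2.1,

$$\|Y\|_*\le\sum_{l=0}^k\|A^lw\|\,\|\Psi_l\|\le\sum_{l=0}^k\eta_l\|A^lw\|\le\|w\|\sum_{l=0}^k\eta_l\|A\|^l=\Gamma_k\|w\|.$$

This proves (3.1). Taking $B=T^m$ and $w=r$, we obtain (3.2) from (2.2). Finally, $x^*-x_k(m)=A^{-1}r_k(m)$ and $r=A(x^*-y_0)$, which gives (3.3). $\square$

Since the factor in (3.2) does not depend on the starting vector, the estimate can be iterated. It can also be combined with any polynomial that is small on the bulk of the spectrum.

**Corollary 3.1.** (a) *If Algorithm 2.1 is performed $N$ times, each time starting from the previous result, then the final residual has norm at most $(\Gamma_kh_k(T^m))^N\|r\|$.*

(b) *For $0\le l\le k$ and every $q\in\mathcal P_{k-l}$ with $q(0)=1$,*

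$$\|r_k(m)\|\le\Gamma_l\,s_{l+1}\bigl(q(A)T^m\bigr)\,\|r\|.\tag{3.4}$$

*Proof.* Part (a) follows from (3.2) by induction. For (b), observe that $R_k(T^mr)\le R_l(q(A)T^mr)$ and use (3.1) with $B=q(A)T^m$. $\square$

For $l=0$, (3.4) is the usual starting point for polynomial bounds such as those of [Si-Sh 98]. Each additional GMRES step discards one more singular value.

The constant $\Gamma_k$ is large when $A$ is ill conditioned. We shall see that this is unavoidable in general, but further information on $A$ can be used. A compact set $\Omega\supset\sigma(A)$ is called *$K$-spectral* for $A$ if $\|f(A)\|\le K\max_\Omega|f|$ for all rational $f$ without poles in $\Omega$. By von Neumann's inequality, the disc $|z-1|\le\theta$ is $1$-spectral whenever $\theta\ge\|T\|$. The numerical range of $A$ is $(1+\sqrt2)$-spectral [C-P 17].

**Theorem 3.2.** *Let $\Omega$ be $K$-spectral for $A$. Let $g$ be a polynomial without zeros in $\Omega$ such that $|g|\ge\gamma_k$ on $\Omega$. Then, for all $m\ge0$ and all $y_0$,*

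$$\|r_k(m)\|\le K\,s_{k+1}\bigl(g(A)T^m\bigr)\,\|r\|.\tag{3.5}$$

*In particular,*

$$\|r_k(m)\|\le\prod_{j=1}^k\Bigl[\bigl(\|T\|+s_j(T)\bigr)s_j(A^{-1})\Bigr]\cdot s_{k+1}(T^m)\,\|r\|,\tag{3.6}$$

*and, if $\|T\|\le1$,*

$$\|r_k(m)\|\le2^{k/2}\,s_{k+1}\Bigl(T^m\prod_{j=1}^k\bigl(I+s_j(A^{-1})A\bigr)\Bigr)\|r\|.\tag{3.7}$$

*Proof.* We may suppose that $v=T^mr$ satisfies Assumption 1. Apply Lemma 2.2 with $B=g(A)T^m$ and $w=g(A)^{-1}r$. For a unit vector $c$ we have $Yc=f(A)r$, where $f=c^T\Psi/g$. Lemma 2.1 gives $|f|\le1$ on $\Omega$, and hence $\|Y\|\le K\|r\|$. Since $R_k(v)=s_{k+1}(B_w)\|Y\|$, this proves (3.5).

The estimate (3.6) is trivial for $T=0$. Otherwise take the disc $|z-1|\le\|T\|$ and write $I-zA^{-1}=((1-z)I-T)A^{-1}$. The standard inequalities for singular values of products and sums show that $\gamma_k$ is bounded on this disc by the product in (3.6). We take that constant for $g$.

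For (3.7), take the disc $|z-1|\le1$. There $\operatorname{Re}z\ge0$, so

$$s_j(I-zA^{-1})\le1+|z|\,s_j(A^{-1})\le\sqrt2\,\bigl|1+z\,s_j(A^{-1})\bigr|.$$

Thus $g(z)=2^{k/2}\prod_{j=1}^k(1+z\,s_j(A^{-1}))$ is admissible. $\square$

## 4. ONE POLYNOMIAL FOR ALL STARTING VECTORS

The proof of (1.1) uses one comparison polynomial for all starting vectors, whereas the polynomials of Section 2 depend on the vector. Minimizing a matrix norm instead is the ideal GMRES problem of [G-T 94]. Its value can exceed the worst GMRES residual by an arbitrarily large factor [To 97], so a separate argument is needed.

Let $S$ be the forward shift on the space $\ell^2(\mathbb C^n)$ of square summable sequences $(x_j)_{j\ge0}$. A bounded operator $H$ on this space is a block Hankel operator if $HS=S^*H$. We use the matrix version of the theorem of Adamyan, Arov and Krein [A-A-K 71]; see [K-L 81] and [Pe, Chapter 4]:

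> *For every block Hankel operator $H$ of finite rank and every $k\ge0$, there is a block Hankel operator $H'$ of rank at most $k$ with $\|H-H'\|=s_{k+1}(H)$.*

For $|\zeta|<1$ put $\beta_\zeta(z)=(z-\zeta)/(1-\bar\zeta z)$. The next lemma transfers the theorem to commuting matrices, in the spirit of the generalized Hankel operators of Treil and Volberg [T-V 94].

**Lemma 4.1.** *Let $\|C\|<1$ and $BC=CB$. There are $\nu\le k$ points $\zeta_1,\dots,\zeta_\nu$ in the open unit disc such that $\beta=\beta_{\zeta_1}\cdots\beta_{\zeta_\nu}$ satisfies $\|\beta(C)B\|\le s_{k+1}(B)$.*

*Proof.* Define $F:\ell^2(\mathbb C^n)\to\mathbb C^n$ and $E:\mathbb C^n\to\ell^2(\mathbb C^n)$ by

$$Fx=\sum_{j\ge0}C^j(I-CC^*)^{1/2}x_j,\qquad Eu=\bigl((I-C^*C)^{1/2}C^ju\bigr)_{j\ge0}.$$

Telescoping sums give $FF^*=I$ and $E^*E=I$. Moreover, $FS=CF$ and $S^*E=EC$. Therefore $H=EBF$ is a block Hankel operator with the same nonzero singular values as $B$.

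Take $H'$ from the quoted theorem, and let $\nu$ be its rank. Its kernel $\mathcal N$ is invariant under $S$, so the $\nu$-dimensional space $\mathcal N^\perp$ is invariant under $S^*$. Let $\bar\zeta_1,\dots,\bar\zeta_\nu$ be the eigenvalues of $S^*$ on $\mathcal N^\perp$, counted with multiplicity. They lie in the open unit disc because $(S^*)^jx\to0$ for every $x$.

By the Cayley–Hamilton theorem, $\prod_j(S^*-\bar\zeta_jI)$ vanishes on $\mathcal N^\perp$. Hence the range of $\prod_j(S-\zeta_jI)$, and thus that of $\beta(S)$, lies in $\mathcal N$. The operator $\beta(S)$ is an isometry, since $|\beta|=1$ on the unit circle. It follows that

$$\|\beta(C)B\|=\|EB\beta(C)F\|=\|H\beta(S)\|=\|(H-H')\beta(S)\|\le s_{k+1}(B).\qquad\square$$

We must now pass from $\beta$ to a polynomial equal to one at the origin. Zeros close to the origin would spoil this normalization, so we reflect them in a circle.

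**Lemma 4.2.** *Let $C$ be nonsingular, $\|C\|<1$ and $|\zeta|<1$. There are $p_\zeta\in\mathcal P_1$ with $p_\zeta(0)=1$ and a rational function $G_\zeta$ of $C$ such that*

$$p_\zeta(C)=G_\zeta\,\beta_\zeta(C),\qquad\|G_\zeta\|\le1+\|C^{-1}\|.$$

*Proof.* Put $\delta=1/\|C^{-1}\|$. If $|\zeta|\ge\delta$, take $p_\zeta(z)=1-z/\zeta$ and $G_\zeta=-(I-\bar\zeta C)/\zeta$. Then $\|G_\zeta\|\le1+1/|\zeta|\le1+1/\delta$.

If $|\zeta|<\delta$, take $p_\zeta(z)=1-\bar\zeta z/\delta^2$. The matrix $\delta C^{-1}$ is a contraction. By von Neumann's inequality, so is

$$W=\beta_{\bar\zeta/\delta}(\delta C^{-1})=\delta\,p_\zeta(C)(C-\zeta I)^{-1}.$$

We may therefore take $G_\zeta=\delta^{-1}W(I-\bar\zeta C)$, whose norm is at most $(1+|\zeta|)/\delta\le1+1/\delta$. $\square$

**Theorem 4.1.** *Let $A$ be nonsingular, let $0\le k<n$, and let $B$ commute with $A$; for instance, $B=T^m$. There is $p\in\mathcal P_k$ with $p(0)=1$ such that*

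$$\|p(A)B\|\le(1+\kappa)^k\,s_{k+1}(B).\tag{4.1}$$

*If $A$ and $B$ are real, then $p$ can be chosen real.*

*Proof.* Let $\theta>\|A\|$ and $C=A/\theta$. With the points from Lemma 4.1, put $p(z)=\prod_{j=1}^\nu p_{\zeta_j}(z/\theta)$. Then $p(A)B=G_{\zeta_1}\cdots G_{\zeta_\nu}\beta(C)B$, and so

$$\|p(A)B\|\le(1+\theta\|A^{-1}\|)^k\,s_{k+1}(B).$$

The matrices $p(A)B$ with $p\in\mathcal P_k$ and $p(0)=1$ form a finite-dimensional affine space, on which the norm attains its minimum. Letting $\theta\to\|A\|$ proves (4.1). For real data, replacing the coefficients of $p$ by their real parts does not increase the norm. $\square$

## 5. THE SHARPNESS OF THE ESTIMATES

We examine first the constants and then the dependence on $m$.

**Theorem 5.1.** *Let $m\ge1$, $k\ge1$, $0<\varepsilon<\frac12$ and numbers $\kappa_1>\dots>\kappa_k\ge1$ be given. There are a real diagonal matrix $T$ of order $k+1$, having these numbers in (2.1), and a starting vector such that*

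$$\|r_k(m)\|\ge(1-\varepsilon)\,\Gamma_k\,s_{k+1}(T^m)\,\|r\|>0 .$$

*There are also such a matrix and a starting vector for which*

$$\|x_k(m)-x^*\|\ge(\tfrac12-\varepsilon)\,\kappa\,\Gamma_k\,s_{k+1}(T^m)\,\|y_0-x^*\|>0 .$$

*Proof.* For $0<\theta<1$ let

$$A=\operatorname{diag}(\alpha_1,\dots,\alpha_{k+1})=(1-\theta)\operatorname{diag}(-1/\kappa_1,\dots,-1/\kappa_k,\,1).$$

This matrix has the prescribed numbers $\kappa_j$. The first $k$ diagonal entries of $T=I-A$ exceed one and the last is $\theta$. Hence $s_{k+1}(T^m)=\theta^m$.

Lagrange interpolation gives $p(0)=\sum_jc_jp(\alpha_j)$ for $p\in\mathcal P_k$, where $c_j=\prod_{i\ne j}\alpha_i/(\alpha_i-\alpha_j)$. The numbers $c_j$ are nonzero and independent of $\theta$, and $c_{k+1}=1/\Gamma_k$.

Fix a vector $t=(t_1,\dots,t_k,1)^T$ with positive entries. Choose $r$ so that $v=T^mr$ has the components $v_j=\theta^m\Gamma_kc_j/t_j$. The last component of $r$ is one and the others are $O(\theta^m)$. Thus both $\|r\|$ and $\|y_0-x^*\|=\|A^{-1}r\|$ tend to one as $\theta\to0$.

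The vectors $\xi=p(A)v$ with $p\in\mathcal P_k$ and $p(0)=1$ are exactly those with $\sum_jc_j\xi_j/v_j=1$, that is, with $t^T\xi=\theta^m\Gamma_k$. The shortest of them is

$$r_k(m)=\theta^m\,\Gamma_k\,t/\|t\|^2 .$$

Taking $t_1,\dots,t_k$ small and then $\theta$ small proves the first assertion. Moreover,

$$\|A^{-1}r_k(m)\|\ge\kappa\,\theta^m\,\Gamma_k\,t_1/\|t\|^2 .$$

Taking $t_1=1$, then $t_2,\dots,t_k$ small and then $\theta$ small proves the second. $\square$

Thus the constant in (3.2) is the best possible, and that in (3.3) is within a factor two of the best. Letting all $\kappa_j$ approach a given $\kappa>1$ shows that the constant in (4.1) is the best possible in terms of $\kappa$ and $k$.

*Remark.* A constant of similar size is needed for convergent iterations. If $\kappa_k>1$ and the minus signs in $A$ are omitted, then $T$ is positive definite with $\|T\|<1$. The same proof then shows that the constant in (3.2) must be at least $\prod_{j=1}^k(\kappa_j-1)$.

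We now fix $T$ and $r$ and let $m$ vary. The algorithm sees only the invariant subspace $\mathcal K=\operatorname{span}\{T^lr:\ l\ge0\}$. Let $d=\dim\mathcal K$, and let $\widehat T$ and $\widehat A$ be the restrictions of $T$ and $A$ to $\mathcal K$. If $k\ge d$, then $r_k(m)=0$ for all $m$.

**Theorem 5.2.** *Let $k<d$. There is $c>0$, depending on $T$, $r$ and $k$, such that for all $m\ge0$*

$$c\,s_{k+1}(\widehat T^{\,m})\le\|r_k(m)\|\le\Gamma_k\|r\|\,s_{k+1}(\widehat T^{\,m}).\tag{5.1}$$

*Proof.* The upper bound is Theorem 3.1 applied on $\mathcal K$. Passing to $\mathcal K$ does not increase $\Gamma_k$, because $\widehat A^{-1}$ is a restriction of $A^{-1}$. For the lower bound we use three facts.

First, $f(A)r=0$ implies $f(\widehat A)=0$ for every polynomial $f$. By the equivalence of norms in finite dimension, there is $c_1>0$ such that $\|f(A)r\|\ge c_1\|f(\widehat A)\|$ for all $f$.

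Second, for $0\ne p\in\mathcal P_k$ the vectors $p(A)A^ir$, $0\le i<d-k$, are linearly independent. Hence $s_{d-k}(p(\widehat A))>0$. By compactness and homogeneity, there is $c_2>0$ such that $s_{d-k}(p(\widehat A))\ge c_2|p(0)|$ for all $p\in\mathcal P_k$.

Third, operators $X,Z$ on $\mathcal K$ satisfy $\|XZ\|\ge s_{d-k}(X)\,s_{k+1}(Z)$. Indeed, suppose that $s_{k+1}(Z)>0$. Then $Z$ maps the span of its first $k+1$ right singular vectors onto a space of dimension $k+1$. This space has a nonzero vector in common with the span of the first $d-k$ right singular vectors of $X$.

Let $p$ be the GMRES polynomial, so that $r_k(m)=p(A)T^mr$ and $p(0)=1$. The three facts give

$$\|r_k(m)\|\ge c_1\|p(\widehat A)\widehat T^{\,m}\|\ge c_1c_2\,s_{k+1}(\widehat T^{\,m}).\qquad\square$$

To compare our estimates with (1.1), we recall the classical description of the singular values of powers. To each Jordan block of $T$, with eigenvalue $\lambda$ and size $i$, attach the $i$ pairs

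$$(|\lambda|,\,i-1),\ (|\lambda|,\,i-3),\ \dots,\ (|\lambda|,\,1-i).$$

Arrange all $n$ pairs in lexicographically decreasing order and denote them by $(\varrho_j,\delta_j)$.

**Lemma 5.1.** *If $\varrho_j>0$, then $s_j(T^m)/(m^{\delta_j}\varrho_j^m)$ lies between two positive constants for all large $m$. If $\varrho_j=0$, then $s_j(T^m)=0$ for $m\ge n$.*

*Proof.* A fixed similarity changes singular values by bounded factors, and nilpotent blocks vanish for $m\ge n$. It therefore suffices to treat one block with $\lambda\ne0$.

Let $\pi$ denote the $(i-1)$-st symmetric tensor power of $2\times2$ matrices, and let $G=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. The matrix $\pi(G)$ is similar to the translation $f(t)\mapsto f(t+1)$ on $\mathcal P_{i-1}$, which has a single Jordan block. So our block is similar to $\lambda\pi(G)$.

The singular values of $G^m$ are $t_m$ and $1/t_m$, where $t_m=(m+\sqrt{m^2+4})/2$. The map $\pi$ is multiplicative and takes unitary matrices to unitary ones. Hence the singular values of $(\lambda\pi(G))^m$ are $|\lambda|^mt_m^{\,i-1},|\lambda|^mt_m^{\,i-3},\dots,|\lambda|^mt_m^{\,1-i}$. $\square$

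Let $k=i_1+\dots+i_\tau$ as in (1.1). Only pairs from the first $\tau$ blocks can exceed $(|\lambda_{\tau+1}|,i_{\tau+1}-1)$, and there are at most $k$ of them. Therefore

$$s_{k+1}(T^m)=O\bigl(m^{i_{\tau+1}-1}|\lambda_{\tau+1}|^m\bigr),$$

and (3.3) implies the rate (1.1), uniformly for $\|y_0-x^*\|\le1$. It can give more. For two blocks of size three with eigenvalues $\pm\lambda\neq0$ and for $k=3$, it gives $|\lambda|^m$ in place of $m^2|\lambda|^m$.

Rates in such cases were already obtained in [Si 94], and we do not claim the exponents as new. The role of Theorem 5.2 is to show that the explicit estimate (3.2), applied on $\mathcal K$, loses at most a factor independent of $m$ against any asymptotic result.

## 6. AN EXAMPLE

Before the asymptotic regime is reached, the gain can be exponential. Let $m\ge2$, $n=m+1$, $k=1$ and $\varepsilon=2^{-m}$. Put $T=C/2$, where

$$Ce_j=e_{j+1}\quad(1\le j\le m),\qquad Ce_{m+1}=\tfrac14e_{m+1}+\varepsilon e_1 .$$

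Then $\|T\|\le\frac34$, so $\kappa\le7$ and $\Gamma_1\le8$. The matrix $C$ is the companion matrix of $z^m(z-\frac14)-\varepsilon$, and hence $C^{m+1}=\frac14C^m+\varepsilon I$. By induction,

$$C^me_{j+1}=4^{-j}e_{m+1}+\varepsilon\sum_{i=1}^j4^{\,i-j}e_i\qquad(0\le j\le m).$$

Thus $C^m$ differs from a matrix of rank one by a matrix of norm at most $\frac43\varepsilon$. Consequently $s_2(T^m)\le\frac43\,4^{-m}$, and Theorem 3.1 gives

$$\|r_1(m)\|\le11\cdot4^{-m}\,\|r\|\quad\text{for every } r.\tag{6.1}$$

We compare this with three earlier approaches for $r=e_1$, for which $T^mr=2^{-m}e_{m+1}$. Every eigenvalue $\mu$ of $C$ satisfies $|\mu|^m|\mu-\frac14|=\varepsilon$. This is impossible if $|\mu-\frac14|\le\frac14$, so

$$\tfrac14<|\mu-\tfrac14|\le\tfrac74,\qquad\tfrac47\varepsilon\le|\mu|^m\le4\varepsilon.\tag{6.2}$$

*A zero at an eigenvalue.* The comparison polynomial of [Zi 98] vanishes at an eigenvalue $\lambda=\mu/2$ of $T$. Whichever eigenvalue is chosen, the resulting residual has norm

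$$\frac{\|(T-\lambda I)T^mr\|}{|1-\lambda|}\ge\frac{2^{-m-1}|\frac14-\mu|}{7/4}\ge\frac{2^{-m}}{14}.$$

*Moret's inequality.* The right-hand side of (1.2) is $\|T\|\,\|A^{-1}\|\,\|T^mr\|\ge\frac27\,2^{-m}$.

*Bounds through eigenvectors.* Suppose that $X$ diagonalizes $T$. Let $P\in\mathcal P_1$ satisfy $P(1)=1$, and put $M=\max_{\sigma(T)}|P|$. By (6.2), the numbers $|\lambda|^m$, $\lambda\in\sigma(T)$, differ by a factor of at most seven. Hence

$$\|X\|\,\|X^{-1}\|\max_{\lambda\in\sigma(T)}|P(\lambda)\lambda^m|\ge\tfrac17M\,\|T^m\|\ge\tfrac17M\,2^{-m}.$$

Again by (6.2), all eigenvalues of $T$ have modulus greater than $\frac16$. Their mean is $\frac1{8(m+1)}\le\frac1{24}$, and $|P|\le M$ at the mean as well. So the slope of $P$ has modulus at most $16M$, and $1=P(1)\le17M$. Any bound of this type is therefore at least $2^{-m}/119$.

Each of the three approaches thus gives a bound of order at least $2^{-m}$, whereas (6.1) is of order $4^{-m}$.
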